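\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\bu}{\mathbf{u}}

\title{Markov Functions of a Stationary Gaussian Process and Its Derivatives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $Y$ be a zero mean stationary Gaussian process with $k$ derivatives, not a
finite sum of sinusoids, and let $Z=(Y,Y',\ldots,Y^{(k)})$. We find all
polynomial maps $F$ for which $F(Z(t))$ is Markov. A nonconstant one exists only
if $Z$ is itself Markov. There are then finitely many up to relabelling, each
linear or linear with the overall sign forgotten. When $Z$ is Markov, no other
Borel map occurs if the characteristic roots are nonresonant, as they almost
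always are, or if $F$ satisfies Dynkin's criterion.
\end{abstract}

\section{Introduction}

We determine, in three settings, which functions of
\[
Z(t)=(Y(t),Y'(t),\ldots,Y^{(k)}(t)),\qquad t\in\reals,
\]
are Markov processes. Throughout, $Y$ is a real, zero mean, stationary Gaussian
process whose spectral measure $\mu$ has infinite support and satisfies
$\int x^{2k}\mu(dx)<\infty$. Derivatives are in mean square, and $D=d/dt$. The
law $\gamma$ of $Z(0)$ is nondegenerate, because $C(D)Y$ has variance
$\int|C(ix)|^2\mu(dx)>0$ for each nonzero polynomial $C$ of degree at most $k$.

Following Brown, Ernst, Shepp and Wolpert \cite{BESW}, write $Y\in\cC_k$ if $Z$
is Markov. By their description of this class, which goes back to Doob
\cite{Doob}, $Y\in\cC_k$ if and only if
\begin{equation}\label{doob}
\mu(dx)=\frac{c\,dx}{|A(ix)|^2},\qquad A(s)=\prod_{j=0}^k(s-\lambda_j),
\end{equation}
where $c>0$, $A$ is real, and $\operatorname{Re}\lambda_j<0$. Then $Z$ solves
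the Ito equation which says that $A(D)Y$ is white noise.

Let $F$ be a Borel map on $\reals^{k+1}$ with finitely or countably many real
coordinates. We call $F$ a \emph{Markov function} if the stationary process
$F(Z(t))$ is Markov in its own filtration, and \emph{polynomial} if its
coordinates are polynomials. Null sets are ignored, and two maps are
\emph{equivalent} if they generate the same $\sigma$-field. For a vector $x$, we
write $\pm x$ for the unordered pair $\{x,-x\}$, which is equivalent to the
polynomial map $xx^T$. For a monic real polynomial $B$ of degree $m\le k$, put
\[
Z_B=(U,U',\ldots,U^{(k-m)}),\qquad U=B(D)Y .
\]
This is a linear function of $Z$.

The roots $\lambda_j$ are \emph{nonresonant} if every integer relation
$\sum n_j\lambda_j=0$ has $\sum n_j=0$. This holds when their distinct real parts
are rationally independent. So it holds for almost every $A$, and also in the
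Mat\'ern case $A(s)=(s+a)^{k+1}$. Finally, $F$ satisfies \emph{Dynkin's
criterion} if, for each $t>0$, the law of $F(Z(t))$ given $Z(0)$ depends only on
$F(Z(0))$. The \emph{reversed criterion} asks the same for $t<0$.

\begin{theorem}\label{main}\leavevmode

\noindent{\rm(i)} A nonconstant polynomial Markov function exists if and only if
$Y\in\cC_k$. In that case these functions are, up to equivalence, exactly $Z_B$
and $\pm Z_B$, where $\deg B\le k$ and
\begin{equation}\label{adm}
B(s)B(-s)\ \text{ divides }\ A(s)A(-s).
\end{equation}

\noindent{\rm(ii)} If $Y\in\cC_k$ has nonresonant roots, every nonconstant Borel
Markov function is equivalent to one on this list.

\medskip
\noindent{\rm(iii)} For every $Y\in\cC_k$, a nonconstant Borel map satisfies
Dynkin's criterion if and only if it is equivalent to $Z_B$ or $\pm Z_B$, where
$\deg B\le k$ and $B(s)$ divides $A(s)$. For the reversed criterion the
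condition is that $B(-s)$ divides $A(s)$.
\end{theorem}

Part (i) strengthens the theorem of \cite{BESW,Doob}. To force the form
\eqref{doob} it is enough that a single nonconstant polynomial map of $Z$ be
Markov.

The list can be counted. Condition \eqref{adm} says that
$B(s)=\pm B_1(s)B_2(-s)$, where $B_1,B_2$ are monic and $B_1B_2$ is a proper
divisor of $A$. If the distinct irreducible real factors of $A$ have
multiplicities $n_\nu$, the list therefore has
\[
2\Big[\prod_\nu\binom{n_\nu+2}{2}-\prod_\nu(n_\nu+1)\Big]
\]
members. This is $2(3^{k+1}-2^{k+1})$ for distinct real roots. By (ii), the
Mat\'ern process in $\cC_k$ has exactly $(k+1)(k+2)$ nonconstant Borel Markov
functions. We do not settle the Borel problem when $Y\notin\cC_k$, or when the
roots are resonant and $F$ satisfies neither criterion.

Markov functions of finite chains go back to Burke and Rosenblatt \cite{BR}, and
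Gurvits and Ledoux \cite{GL} treat them by invariant subspaces. For general
processes the standard sufficient conditions are Dynkin's \cite{Dynkin} and the
intertwining of Rogers and Pitman \cite{RP}, whose stationary form is our
reversed criterion. For $k\ge2$ our list can contain functions that satisfy
neither, such as $Z_B$ with $B(s)=(s-\lambda_0)(s+\lambda_1)$ when the roots are
real. The closest results we know in the direction of necessity are those of
Walsh \cite{Walsh} on functions of one-dimensional Brownian motion and of Slud
\cite{Slud} on clipped Gaussian sequences. The linear members of our list follow
at once from \eqref{doob}. What appears to be new is that the list is complete,
and that in (i) no Markov assumption on $Z$ is needed.

\section{The case $k=0$}

We begin with (i) for $k=0$, which needs three lemmas. We state them so that
they serve for all $k$.

For a Markov function $F$, let $H_-$, $H_+$ and $H_0$ be the spaces of square
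integrable variables measurable with respect to $F(Z(t))$ for $t\le0$, for
$t\ge0$ and for $t=0$. They are closed subspaces of $L^2$, hence weakly closed.

\begin{lemma}\label{germ}
$H_-\cap H_+=H_0$.
\end{lemma}

\begin{proof}
Given $F(Z(0))$, a variable in the intersection is independent of itself. Its
conditional variance is therefore zero.
\end{proof}

Write $y_0,\ldots,y_k$ for the coordinates of $\reals^{k+1}$, and put
$\partial_j=\partial/\partial y_j$ and $\Delta_tf=f(Z(t))-f(Z(0))$. Let
$\sigma(t)$ be the standard deviation of $Y^{(k)}(t)-Y^{(k)}(0)$. The next lemma
takes the place of quadratic variation, which need not exist here.

\begin{lemma}\label{qv}
Suppose $\int x^{2k+2}\mu(dx)=\infty$. For polynomials $f,g$, as $t\to0$ from
either side,
\[
\sigma(t)^{-2}\,\Delta_tf\,\Delta_tg\longrightarrow
(\partial_kf\,\partial_kg)(Z(0))\quad\text{weakly in }L^2 .
\]
\end{lemma}

\begin{proof}
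We have $\sigma(t)^2=\int x^{2k}|e^{itx}-1|^2\mu(dx)$. So $\sigma(t)\to0$, and
$t/\sigma(t)\to0$ by Fatou's lemma. Put
$\xi_t=(Y^{(k)}(t)-Y^{(k)}(0))/\sigma(t)$. The other coordinates of $Z$ have
increments of order $t$, so Taylor's formula gives
\[
\Delta_tf/\sigma(t)=\partial_kf(Z(0))\,\xi_t+o(1)\quad\text{in }L^4 .
\]
In $L^2(\mu)$, the variable $\xi_t$ corresponds to the unit vector
$(ix)^k(e^{itx}-1)/\sigma(t)$, which tends to zero locally uniformly and hence
weakly. Thus its covariance with any fixed variable in the Gaussian space of $Y$
tends to zero. By Wick's formula, $\E[h\xi_t^2]\to\E[h]$ for each polynomial $h$
in such variables. These polynomials are dense in $L^2$ of the process, and
$(\partial_kf\,\partial_kg)(Z(0))\xi_t^2$ is bounded in $L^2$. The lemma follows.
\end{proof}

\begin{lemma}\label{sign}
Let $X$ be a mean square continuous stationary Gaussian process in $\reals^n$
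with mean $c$ and nonsingular covariance. Suppose no nonzero linear function of
$X(t)$ is constant in time. If $\pm X$ is Markov, then $c=0$ and $X$ is Markov.
\end{lemma}

\begin{proof}
We may take the covariance to be the identity. Let $s,t>0$, and let $\xi_-,\xi_+$
be linear functions of $X(-s)$ and $X(t)$. Given $X(0)=x$, they have a constant
covariance $\kappa$ and means $\alpha_\pm+\ell_\pm(x)$, with $\ell_\pm$ linear.
Given only that $X(0)=\varepsilon x$ for some sign $\varepsilon$, the mean of
$\varepsilon$ is $\theta=\tanh(c\cdot x)$. Under this conditioning $\xi_-^2$ and
$\xi_+^2$ must be uncorrelated. Computing their covariance by first conditioning
on $\varepsilon$, we get
\begin{multline}\label{cov}
2\kappa^2+4\kappa\big[\alpha_-\alpha_++\ell_-\ell_+
+\theta(\alpha_-\ell_++\alpha_+\ell_-)\big]\\
+4(1-\theta^2)\,\alpha_-\alpha_+\ell_-\ell_+=0 .
\end{multline}
This holds for almost all $x$, and so by continuity for all $x$.

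Suppose $c\ne0$. The covariance function $r$ of $c\cdot X$ is continuous and not
constant, so $0<r(t)<r(0)$ for some $t>0$. Take $s=t$ and
$\xi_\pm=c\cdot X(\pm t)$. Then $\ell_\pm(c)=r(t)>0$ and
$\alpha_\pm=r(0)-r(t)>0$. Put $x=\tau c$ in \eqref{cov}, divide by $\tau^2$ and
let $\tau\to\infty$. This gives $\kappa=0$, and then \eqref{cov} fails at $x=c$.

Hence $c=0$, so $\alpha_\pm=0$ for every choice of $\xi_\pm$, and $x=0$ gives
$\kappa=0$. The past and future of the Gaussian process $X$ are thus uncorrelated
given $X(0)$, so $X$ is Markov.
\end{proof}

The lemma applies to $Z_B$ plus any constant vector. Indeed, if $C(D)Y$ were
constant in time, $\mu$ would be carried by the zeros of $xC(ix)$.

Now let $F$ be a nonconstant polynomial Markov function, and let $\cR$ be the
algebra of all real polynomials measurable with respect to $F$. It generates the
same $\sigma$-field as $F$, and it has the following property.
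\begin{itemize}
\item[(R0)] If $f,g\in\cR$, $g\neq0$, and $f/g$ is a polynomial, then
$f/g\in\cR$.
\end{itemize}

Take $k=0$, and let $f\in\cR$ be nonconstant of least degree. If $Y$ were
differentiable, Lemma \ref{germ} would make $f'(Y(0))Y'(0)$ a function of $Y(0)$,
which it is not. So Lemmas \ref{germ} and \ref{qv} give $g'h'\in\cR$ for all
$g,h\in\cR$. Thus $\cR$ contains $(f')^2$, then $(f')^2f''$, and then $f''$ by
(R0). Hence $\deg f\le2$, and $u^2\in\cR$ for some $u=y_0+c$.

If $\cR$ contains more than the even polynomials in $u$, it contains a nonzero
odd one, $g$, and hence $u=(ug)/g$. So $F$ is equivalent to $Y$ or to $|Y+c|$. By
Lemma \ref{sign}, $Y$ is an Ornstein--Uhlenbeck process in both cases, and $F$ is
equivalent to $Y$ or $|Y|$.

\section{The case $k=1$}

Before the general proof, let us see what it says for $k=1$ and what new
difficulty appears. A member of $\cC_1$ is a damped oscillator driven by white
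noise. The list always contains $Z$ and $\pm Z$. If the roots are complex, it
contains nothing else. Each distinct real root $-a$ adds
\[
Y'+aY,\qquad Y'-aY,\qquad |Y'+aY|,\qquad |Y'-aY| .
\]
So the list has $2$, $6$ or $10$ members, according as the oscillator is
underdamped, critically damped or overdamped. The roots are resonant only when
they are real and distinct with a rational ratio. In all other cases the list
contains every nonconstant Borel Markov function. By (i), the energy
$(Y')^2+\omega^2Y^2$, with $\omega>0$, is never Markov.

The argument of the last section now leads only to $U=Y'+\psi(Y)$, with $\psi$ an
arbitrary polynomial. Here is the idea for excluding, say, $U=Y'+Y^3$. On the
rare event that $Z(0)$ has size $\tau$, the path of $U/\tau^3$ is close to a
differentiable curve. Its slope is about $3Y^2Y'/\tau^3$, which $U$ does not
determine. If $U$ were Markov, a past with one slope could be joined to a future
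with another, with probability at least $e^{-C\tau^2}$ however sharp the corner.
For a Gaussian process, sharp corners are much less likely than that. Section
\ref{corner} makes this precise.

\section{General $k$}

In the first three subsections $F$ is a nonconstant polynomial Markov function,
and $\cR$ is as above.

\subsection{The algebra}

The \emph{order} of a nonconstant polynomial is the largest $j$ such that it
involves $y_j$. Put $\cR_j=\cR\cap\reals[y_0,\ldots,y_j]$ and $\cR_{-1}=\reals$.
On polynomials that do not involve $y_k$, time differentiation acts as
$D=\sum_i y_{i+1}\partial_i$. If $f$ involves only $y_0,\ldots,y_j$, then
$\partial_{j+1}Df=\partial_jf$. In particular, $D$ raises the order by exactly
one. We claim the following.
\begin{itemize}
\item[(R1)] If $f\in\cR_j$ and $j<k$, then $Df\in\cR_{j+1}$.
\item[(R2)] If $f,g\in\cR_j$, then $\partial_jf\,\partial_jg\in\cR_j$.
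\item[(R3)] If $f\in\cR_j$, then $\partial_j^2f\in\cR_j$.
\end{itemize}

Since $\Delta_tf/t\to Df(Z(0))$ in $L^2$ from both sides, Lemma \ref{germ} gives
(R1). So $\cR$ contains some $f$ of order $k$. If $Y^{(k+1)}$ existed, the same
argument would make $\sum_{i\le k}\partial_if(Z(0))Y^{(i+1)}(0)$, and hence
$Y^{(k+1)}(0)$, a function of $Z(0)$. This is impossible, because
$(Z(0),Y^{(k+1)}(0))$ would have a nondegenerate law. So Lemma \ref{qv} applies,
and with Lemma \ref{germ} it gives (R2) for $j=k$. For $j<k$, apply that case to
$D^{k-j}f$ and $D^{k-j}g$. For (R3), we may assume $\partial_jf\ne0$. Apply (R2)
to $f$ and $(\partial_jf)^2$, and divide by $(\partial_jf)^2$.

Let $m$ be least with $\cR_m\ne\reals$, and take a nonconstant $f\in\cR_m$ of
least degree in $y_m$. By (R3), $\partial_m^2f$ is constant. If it is not zero,
$\partial_mf$ is a constant multiple of a polynomial
\[
u=y_m+\psi(y_0,\ldots,y_{m-1}).
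\]
If it is zero, then $(\partial_mf)^2\in\cR_{m-1}=\reals$, and $f$ itself is a
constant multiple of such a polynomial. In both cases $u^2\in\cR$.

Put $q=k-m$, $u_i=D^iu$ and $\bu=(u_0,\ldots,u_q)$. Since $u_i-y_{m+i}$ involves
only earlier variables, $(y_0,\ldots,y_{m-1},\bu)$ is a system of polynomial
coordinates. If $u_i^2\in\cR$ and $i<q$, then $u_iu_{i+1}\in\cR$ by (R1), and
$u_{i+1}^2=(u_iu_{i+1})^2/u_i^2\in\cR$ by (R0). The identity
$u_iu_{j+1}=(u_iu_j)(u_ju_{j+1})/u_j^2$ then gives all the products $u_iu_j$. So
$\cR$ contains every even polynomial in $\bu$.

Next we show by induction on $i$ that
$\cR_{m+i}\subset\reals[u_0,\ldots,u_i]$, starting from $\cR_{m-1}=\reals$. Write
$g\in\cR_{m+i}$ as $\sum_rg_ru_i^r$, where the $g_r$ involve only
$y_0,\ldots,y_{m+i-1}$. By (R2) with $f=u_i^2$, the operator $u_i\partial_{m+i}$
preserves $\cR_{m+i}$. It multiplies $g_ru_i^r$ by $r$, so each term $g_ru_i^r$
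is in $\cR$. Squaring and dividing by $u_i^{2r}$ gives $g_r^2\in\cR_{m+i-1}$.
Thus $g_r^2$, and with it $g_r$, involves only $u_0,\ldots,u_{i-1}$ in the new
coordinates. This completes the induction.

If $\cR$ contains a polynomial in $\bu$ that is not even, it contains a nonzero
odd one, $g$, and then each $u_i=(u_ig)/g$. We conclude that $F$ is equivalent to
$\bu$ or to $\pm\bu$.

\subsection{Corners}\label{corner}

We prove that $u$ has degree one. Suppose it has degree $p\ge2$, and let $v$ be
its homogeneous part of degree $p$. Then $v$ has some order $j<m$. So $v_i=D^iv$
is defined for $0\le i\le q+1$, has order $j+i\le k$, and satisfies
$\partial_{j+i}v_i=\partial_jv$. For $i\le q$ it is the leading homogeneous part
of $u_i$. Put
\[
f=u_q^2\in\cR,\qquad g=v_q^2 .
\]
Then $g$ is the leading part of $f$, has degree $2p$, and does not involve $y_k$.

Choose a point $z_-$ at which $\partial_jv$ and $v_q$ are nonzero. Obtain $z_+$
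by adding $1$ to its coordinate $y_{j+q+1}$. This changes $v_{q+1}$, but not
$\partial_jv$ or $v_0,\ldots,v_q$. Since $Dg=2v_qv_{q+1}$, the slopes
$a_\pm=Dg(z_\pm)$ are different. Put $\delta=|a_+-a_-|/3$. For $t,\tau>0$
consider the events
\[
E_\pm=\Big\{\Big|\frac{\Delta_{\pm t}f}{\pm t\,\tau^{2p}}-a_\pm\Big|<\delta\Big\}.
\]
Their indicators belong to $H_\pm$.

\medskip\noindent\emph{Lower bound.} We show that there is a constant $C_0$ such
that, for every sufficiently small $t$,
\begin{equation}\label{low}
\liminf_{\tau\to\infty}\tau^{-2}\log\Prob(E_-\cap E_+)\ge-2C_0 .
\end{equation}
Choose $C_0$ so that, for large $\tau$, the density of $Z(0)/\tau$ is at least
$e^{-C_0\tau^2}$ within distance $1$ of $z_\pm$.

Write $Z(s)=R(s)Z(0)+\epsilon(s)$, with $\epsilon(s)$ independent of $Z(0)$. Each
of the first $k$ coordinates of $R(s)z$ has the next one as its derivative in
$s$. Hence $g(R(s)z)$ has derivative $Dg(z)$ at $s=0$. For each small $t$ there
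are therefore balls $O_\pm$ about $z_\pm$, of radius at most $1$, on which
\[
\Big|\frac{g(R(\pm t)z)-g(z)}{\pm t}-a_\pm\Big|<\frac\delta2 .
\]
As $\tau\to\infty$, we have $\tau^{-2p}f(\tau R(s)z+\epsilon(s))\to g(R(s)z)$ in
probability, uniformly for bounded $z$. So for large $\tau$,
\[
\Prob(E_\pm\mid Z(0)=\tau z)\ge\tfrac12,\qquad z\in O_\pm .
\]

Let $\Phi_\tau(z)$ be $z$ with its coordinates $y_j,\ldots,y_{j+q}$ replaced by
$\tau^{-p}\bu(\tau z)$. These maps converge in $C^1$ on compact sets to the map
$\Phi$ that uses $v_0,\ldots,v_q$ instead. The Jacobian of $\Phi$ is triangular,
with determinant $(\partial_jv)^{q+1}$, which is nonzero at $z_\pm$. Shrink
$O_\pm$ if necessary. By the inverse function theorem, for large $\tau$ the map
$\Phi_\tau$ is one-to-one on $O_\pm$, has uniformly bounded Jacobian there, and
covers a fixed cube centered at $\Phi(z_\pm)$.

Put $V=\tau^{-p}\bu(Z(0))$, and recall that $(v_0,\ldots,v_q)$ has the same value
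at $z_-$ and $z_+$. Let $\eta$ be the uniform law on a small cube about this
value. Changing variables and integrating out the other coordinates gives
\begin{equation}\label{minor}
\Prob(E_\pm,\ V\in\cdot\,)\ \ge\ c_1e^{-C_0\tau^2}\eta(\cdot),
\end{equation}
where $c_1>0$ does not depend on $\tau$. If $F$ is equivalent to $\pm\bu$,
replace $V$ and $\eta$ by their images under $x\mapsto\pm x$. This preserves
\eqref{minor}.

Now $V$ is equivalent to $F(Z(0))$. If $\nu$ is its law, then \eqref{minor} gives
$\eta\ll\nu$ and $\Prob(E_\pm\mid V)\ge c_1e^{-C_0\tau^2}d\eta/d\nu$. By the
Markov property,
\[
\Prob(E_-\cap E_+)\ge c_1^2e^{-2C_0\tau^2}
\int\Big(\frac{d\eta}{d\nu}\Big)^2d\nu\ge c_1^2e^{-2C_0\tau^2}.
\]
This proves \eqref{low}.

\medskip\noindent\emph{Upper bound.} On $E_-\cap E_+$ we have
$|\Delta_tf+\Delta_{-t}f|>\delta t\tau^{2p}$. Let $\zeta$ be a standard Gaussian
vector whose coordinates form a basis for the span of the coordinates of
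$Z(-t),Z(0),Z(t)$. Put $h(s)=\E[Z(s)\mid\zeta]$, so that $h=Z$ at these three
times. By the inequalities of Bessel and Cauchy--Schwarz,
\[
|h(s)|\le C|\zeta|,\qquad |h(s)-h(0)|\le\omega(t)|\zeta|\quad(|s|\le t),
\]
where $\omega(t)^2=\sup_{|s|\le t}\E|Z(s)-Z(0)|^2$ tends to zero with $t$. As
before, $g(h(s))$ has derivative $Dg(h(s))$. Since $Dg$ is homogeneous of degree
$2p$ and $f-g$ has lower degree,
\[
|\Delta_tf+\Delta_{-t}f|\le C_1t\,\omega(t)|\zeta|^{2p}+C_1(1+|\zeta|)^{2p-1},
\]
with $C_1$ independent of $t$. Fix $\rho$ with $\rho^2>4C_0$, and take $t$ so
small that \eqref{low} holds and $C_1\omega(t)\rho^{2p}<\delta$. For large
$\tau$, the event $E_-\cap E_+$ then forces $|\zeta|>\rho\tau$. Hence
\[
\limsup_{\tau\to\infty}\tau^{-2}\log\Prob(E_-\cap E_+)\le-\rho^2/2<-2C_0 .
\]
This contradicts \eqref{low}, so $u$ has degree one.

\subsection{Proof of (i)}

We now know that $\bu(Z)$ is $Z_B$ plus a constant vector, for a monic $B$ of
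degree $m$. By Lemma \ref{sign}, $Z_B$ is Markov and $F$ is equivalent to $Z_B$
or $\pm Z_B$. So $U=B(D)Y$, whose spectral measure again has infinite support,
belongs to $\cC_{k-m}$. By \eqref{doob},
\[
|B(ix)|^2\mu(dx)=\frac{c\,dx}{|A_1(ix)|^2},\qquad\deg A_1=k-m+1 .
\]
Since $\mu$ is finite, $B(ix)$ has no real zero, and we may divide by it. Reflect
the roots of $A_1B$ that lie in the right half plane across the imaginary axis,
and call the result $A$. Then \eqref{doob} and \eqref{adm} hold.

Conversely, if \eqref{doob} and \eqref{adm} hold, the spectral measure of $U$ has
the form just displayed, so $Z_B$ is Markov. Its transition law commutes with
$x\mapsto-x$, so $\pm Z_B$ is Markov too. This proves (i).

Let $\Lambda_B$ be the span of the coordinates of $Z_B$. The square of a linear
form is measurable with respect to $Z_B$, or $\pm Z_B$, exactly when the form
lies in $\Lambda_B$. Also $\Lambda_B$ determines $B$, and $\pm Z_B$ does not
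determine $Z_B$. So no two members of the list are equivalent, which justifies
the count in the introduction.

\subsection{Borel functions}\label{borel}

Let $X$ be a zero mean stationary Gaussian Markov process in $\reals^n$, with
standard Gaussian marginal $\gamma$ and
\begin{equation}\label{ou}
\E[X(t)\mid X(0)]=e^{tG}X(0),\qquad t\ge0,
\end{equation}
where the eigenvalues of $G$ have negative real parts. For $Y\in\cC_k$, a linear
change of coordinates puts $Z$ in this form, with eigenvalues $\lambda_j$.

The space $L^2(\gamma)$, which we complexify when needed, is the orthogonal sum
of the Wiener chaoses. The $d$th chaos is a space of polynomials isometric to the
symmetric $d$-tensors. On it the transition operator $P_t$ acts as
$T_t^{\otimes d}$, where $T_t=e^{tG^T}$; see \cite{CG,Janson}. That the
generalized eigenfunctions are polynomials, and are complete, is shown in
\cite{MPP}. We need completeness inside each invariant subspace. The use of
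nonresonance to separate the chaoses is modelled on the role of spectral
disjointness for Gaussian dynamical systems; see \cite{LPT}.

\begin{lemma}\label{syn}
A closed subspace $M$ invariant under all $P_t$ is the closure of the polynomials
it contains. If the eigenvalues of $G$ are nonresonant, $M$ is \emph{graded}: it
is the orthogonal sum of its intersections with the chaoses.
\end{lemma}

\begin{proof}
Let $\pi_\alpha$ be the spectral projection of $G^T$ for the eigenvalue $\alpha$.
For $f$ with chaos components $f_d$, put
\[
\Pi_\lambda f=\sum_{d\ge0}\ \sum_{\alpha_1+\cdots+\alpha_d=\lambda}
(\pi_{\alpha_1}\otimes\cdots\otimes\pi_{\alpha_d})f_d .
\]
The sum is finite, so $\Pi_\lambda f$ is a polynomial. There are
$\epsilon,t_0>0$ with $\sum_\alpha\|T_t\pi_\alpha\|\le e^{-\epsilon t}$ for
$t\ge t_0$. Expand $\langle P_tf_d,g_d\rangle$ over the words
$(\alpha_1,\ldots,\alpha_d)$. The terms have total absolute value at most
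$e^{-\epsilon dt}\|f\|\|g\|$, so we may regroup them:
\begin{equation}\label{exp}
\langle P_tf,g\rangle=\sum_\lambda\langle P_t\Pi_\lambda f,g\rangle,
\qquad t\ge t_0 .
\end{equation}
The term for $\lambda$ is $e^{\lambda t}$ times a polynomial in $t$. For each
$a>0$, finitely many terms have $\operatorname{Re}\lambda\ge-a$, and the same
bound shows that the others sum to $o(e^{-at})$ as $t\to\infty$.

If $f\in M$ and $g\perp M$, the left side of \eqref{exp} is zero. An exponential
polynomial with exponents in $\operatorname{Re}\lambda\ge-a$ is $o(e^{-at})$ only
if all its coefficients vanish. So each term vanishes identically, and
$\Pi_\lambda f\in M$.

Now let $f\in M$ be orthogonal to all polynomials in $M$. By \eqref{exp},
$\langle P_tf,f\rangle=0$ for $t\ge t_0$. For $x\ne0$, the function $|T_tx|^2$ is
analytic and nonincreasing and tends to zero, so $\|T_t\|<1$ for $t>0$. Hence
$\sum_d\langle T_t^{\otimes d}f_d,f_d\rangle$ is analytic in a complex
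neighborhood of $(0,\infty)$, and it vanishes for all $t>0$. Letting $t\to0$
gives $f=0$. This proves the first claim.

Under nonresonance each $\Pi_\lambda f$ lies in a single chaos. A polynomial $f$
is the finite sum of the $\Pi_\lambda f$, so the second claim follows.
\end{proof}

\noindent\emph{Proof of (ii).} Let $K\subset L^2(\gamma)$ be the space of
functions measurable with respect to $F$, and let $J$ be the orthogonal
projection onto $K$. The Chapman--Kolmogorov equation for $F(X)$ reads
\begin{equation}\label{ck}
JP_{s+t}J=JP_sJP_tJ .
\end{equation}
Following Sarason \cite{Sarason}, we write $K$ as a difference of invariant
subspaces. Let $M$ be the closed span of the spaces $P_tK$, $t\ge0$. By
\eqref{ck}, $JP_s=JP_sJ$ on $M$, so $N=M\cap\ker J$ is also invariant. By Lemma
\ref{syn}, $M$ and $N$ are graded. Hence $K=M\ominus N$ is graded. In particular
$K$ is spanned by polynomials, so $F$ is equivalent to a polynomial map, and (i)
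applies.\qed

\medskip\noindent\emph{Proof of (iii).} Dynkin's criterion says that
$P_tK\subset K$. By successive conditioning it implies that $F(Z)$ is Markov. By
Lemma \ref{syn}, $K$ is spanned by polynomials. So $F$ is on the list in (i).

For a linear form $\ell$, the function $P_t\ell$ is linear and
$P_t(\ell^2)=(P_t\ell)^2+\text{const}$. So the criterion, for either $Z_B$ or
$\pm Z_B$, implies $P_t\Lambda_B\subset\Lambda_B$. Conversely, under this
inclusion, $Z_B(t)$ given $Z(0)$ is Gaussian with a fixed covariance and a mean
linear in $Z_B(0)$. Then both maps satisfy the criterion.

Identify the linear form $C(D)Y$ with the polynomial $C$, of degree at most $k$.
By the Ito equation, the generator of $P_t$ acts as multiplication by $s$ modulo
$A$. The space $\Lambda_B$ consists of the multiples of $B$. It is invariant if
and only if $B$ divides $s^{k-m+1}B-A$, that is, if and only if $B$ divides $A$.
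For the reversed criterion apply this to $Y(-t)$, which has the same law as $Y$.
Reversing time replaces $D$ by $-D$.\qed

\section*{Generalizations}

Vector processes are proposed at the end of \cite{BESW}. With several driving
noises, a Markov function can forget more than a sign. For example, the length of
a vector of independent copies of an Ornstein--Uhlenbeck process is Markov. In
the nonresonant case, one feature of Theorem \ref{main} survives: after a linear
reduction, every Markov function retains the length of the state and satisfies
both criteria.

\begin{theorem}
Let $X$ be as in \eqref{ou}, and let the eigenvalues of $G$ be nonresonant. For a
Borel map $F$, the process $F(X)$ is Markov if and only if there is an orthogonal
projection $\pi$ such that
\begin{itemize}
\item[\rm(a)] $F(x)$ is a function of $\pi x$, and $|\pi x|$ is a function of
$F(x)$;
\item[\rm(b)] $\pi X$ is Markov;
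\item[\rm(c)] as a function of $\pi X$, the map $F$ satisfies Dynkin's criterion
and the reversed criterion.
\end{itemize}
\end{theorem}

\begin{proof}
Sufficiency is clear, and for constant $F$ we take $\pi=0$. Let $F$ be
nonconstant and $F(X)$ Markov. The proof of (ii) shows that $K$ is graded. Write
$K_d$ for its real elements in the $d$th chaos, viewed as symmetric tensors.

The chaos components of the product of two such elements are positive multiples
of their symmetrized contractions \cite{Janson}. So all these contractions lie in
$K$. In particular $K_2$ is a space of symmetric matrices closed under
$(Q,Q')\mapsto QQ'+Q'Q$. Such Jordan algebras of quadratic polynomials are used
by Mendes and Radeschi \cite{MR} to study foliations of Euclidean space.

For $f\in K_d$ with $d\ge1$, contract $f$ with itself in $d-1$ indices. The
result is a nonnegative definite matrix in $K_2$, whose range is the smallest
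subspace $W_f$ with $f\in W_f^{\otimes d}$. A finite sum $Q$ of these matrices
has range $W=\sum_fW_f$. The projection $\pi$ onto $W$ is a polynomial in $Q$
without constant term, so $\pi\in K_2$. This proves (a).

Put $\xi_-=|\pi X(-s)|^2$ and $\xi_+=|\pi X(t)|^2$. Let $\varphi_-$, $\varphi_+$
and $\varphi$ be the conditional means of $\xi_-$, $\xi_+$ and $\xi_-\xi_+$ given
$\pi X(0)$. They are polynomials on $W$, and the Markov property gives
$J\varphi=(J\varphi_-)(J\varphi_+)$. The set $\{|\pi x|<\epsilon\}$ is measurable
with respect to $F$. On it, therefore, $J\varphi$ and $J\varphi_\pm$ are within
$O(\epsilon)$ of $\varphi(0)$ and $\varphi_\pm(0)$. Hence
$\varphi(0)-\varphi_-(0)\varphi_+(0)=0$. This difference is twice the sum of the
squared conditional covariances between the coordinates of $\pi X(-s)$ and those
of $\pi X(t)$, given $\pi X(0)$. They all vanish, which proves (b).

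For (c), replace $X$ by $\pi X$ on $W$. Then $K$ is still graded and contains
$|x|^2$. Put $S=-(G+G^T)$. The vector $(X(t)-X(0))/\sqrt{|t|}$ has covariance
tending to $S$, and its covariance with each fixed $X(s)$ tends to zero. As in
Lemma \ref{qv},
\[
|t|^{-1}\big(|X(t)|^2-|X(0)|^2\big)^2\longrightarrow4X(0)^TSX(0)
\]
weakly from both sides. By the argument of Lemma \ref{germ}, $S\in K_2$.

Let $L$ be the generator of $P_t$, and let $f\in K_d$. Then $(L+L^*)f$ is a
multiple of the symmetrized contraction of $S$ with $f$ in one index, so it lies
in $K$. Thus $(I-J)L^*f=-(I-J)Lf$. On the other hand, \eqref{ck} gives
$\langle(I-J)P_tf,(I-J)P_s^*f\rangle=0$. Differentiating in $s$ and $t$ at zero,
we find $\|(I-J)Lf\|^2=0$. So each finite-dimensional space $K_d$ is invariant
under $L$ and $L^*$. Hence $K$ is invariant under $P_t$ and $P_t^*$, which is (c).
\end{proof}

\end{document}
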